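# Increasing stability and polynomial contraction rates for an inverse source problem with one receiver and a rough coating

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a complex-valued acoustic source in the unit ball of $\mathbb R^3$ from its far field in one direction, measured at all wave numbers $0<\kappa<\mathbf k$. The source is surrounded by a known lossless medium. For smooth media we show that increasing stability with polynomial constants fails, even if any proper closed set of directions is available. For each $\alpha<1/2$ we then construct a medium, independent of $\mathbf k$ and arbitrarily close to the homogeneous one in $C^\alpha$, in which one direction suffices. In this medium, data of accuracy $\delta$ determine a source of bounded $H^s$ norm up to an error of order $\delta^{s/(s+\tau)}+\mathbf k^{-s}$. Here $s$ is a positive integer and $\tau$ is an absolute constant. For $s\ge2$ and white noise of level $N^{-1/2}$, a rescaled Gaussian prior gives the contraction rate $N^{-s/(2s+2\tau+3)}+\mathbf k^{-s}$. When $\log N\le\mathbf k\le N^{1/(2s+2\tau+3)}$, this rate is minimax, and observing every direction would not improve it.

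## 1. Introduction

By a *coating* we mean a real, bounded, compactly supported function $q$ on $\mathbb R^3$ with $\inf(1+q)>0$ and $q=0$ in $B_1$. For $\kappa>0$ and compactly supported $f\in L^2$, the problem

$$
P_qu:=-\Delta u-\kappa^2(1+q)u=f\quad\text{in }\mathbb R^3,\qquad |x|(\partial_ru-i\kappa u)\to0\quad\text{as }|x|\to\infty, \tag{1.1}
$$

has a unique solution $u=\mathcal R_qf$. Its far-field pattern is defined by

$$
u(x)=\Phi_\kappa(x)\big(u^\infty_{q,\kappa}[f](\hat x)+O(|x|^{-1})\big),\qquad \Phi_\kappa(x)=\frac{e^{i\kappa|x|}}{4\pi|x|},\quad \hat x=\frac{x}{|x|}.
$$

Fix $\theta\in\mathcal S^2$ and put $Gf(\kappa)=u^\infty_{q,\kappa}[f](\theta)$. Restricting the wave number gives the forward map

$$
G_{\mathbf k}:L^2(B_1)\to L^2(0,\mathbf k). \tag{1.2}
$$

The coating is known. We wish to recover $f$, a function of three variables, from $G_{\mathbf k}f$, a function of one variable.

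When all directions are observed, the source problem becomes more stable as $\mathbf k$ grows [BLT10, CIL16]. Qiu, Xu and Zhao [QXZ26] recently obtained estimates of this kind in smooth nontrapping media. Kow, Salo and Zou [KSZ24] interpret the phenomenon through a stable range of singular values that grows with the frequency.

Our starting point is the work of Kow and Wang [KW25]. For $q=0$ and all directions, they estimate the singular values and derive frequency dependent contraction rates. Their priors and smoothness classes are defined through the singular basis. One of their motivations is to decide how much has to be measured at a given noise level. We take this question to its extreme: *can increasing stability and polynomial contraction survive with a single receiver?*

For $q=0$ they cannot, because $Gf$ is the Fourier transform of $f$ along one ray. Finitely many directions then give only partial information about a general source, such as information on its support [SK05, GS17, AHLS20]. On the other hand, experiments and simulations show that a reverberant cavity or a scattering mask can encode spatial information in one signal [DF97, CB09, K+17]. Bardos [Bar03] analyses time reversal in closed cavities. The idea of trading receivers for reverberation comes from these works. We know of no earlier Hölder stability theorem for general Sobolev sources in an open medium with finitely many far-field directions.

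We show that the answer is negative for every smooth coating, and positive for certain arbitrarily weak Hölder continuous coatings. These consist of three concentric shells.

- The middle shell is a chirped *mirror*. It confines all high frequency waves, so the source radiates in narrow spectral lines.
- The inner shell is a random *splitter*. It separates the lines, so that each line carries one coefficient of the source.
- The outer shell is a random *diffuser*. It sends at least an inverse polynomial share of each line towards the receiver.

Section 2 states the deterministic results and Section 3 the statistical ones. Section 4 constructs the coating and studies its spectral lines. Section 5 treats the diffuser. The main results are proved in Sections 6 and 7.

**Notations.** Sources are complex-valued and extended by zero, and $s$ is a positive integer. We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and omit $U$ when it is the whole domain. Constants $C,c>0$ may change from line to line. They never depend on $\kappa$, $\mathbf k$, $N$ or the source. We write $a\simeq b$ if $ca\le b\le Ca$. DLMF refers to [OLBC10].

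## 2. Stability and singular values of $G_{\mathbf k}$

### 2.1. Smooth coatings and an instability result

The following result is an instance of the microlocal mechanism of instability discussed in [KRS21]. It allows trapping.

**Theorem 2.1.** *Let $q$ be a $C^\infty$ coating and let $\Sigma\subsetneq\mathcal S^2$ be closed. There are $f_{\mathbf k}\in C_c^\infty(B_1)$ such that, for every $s$ and $M$ and all large $\mathbf k$,*

$$
\|f_{\mathbf k}\|=1,\qquad \|f_{\mathbf k}\|_{H^s}\le C_s\mathbf k^{s/2},\qquad 
\int_0^{\mathbf k}\sup_{\theta\in\Sigma}|u^\infty_{q,\kappa}[f_{\mathbf k}](\theta)|^2\,d\kappa\le C_M\mathbf k^{-M}.
$$

### 2.2. Rough coatings and a stability result

Our main theorem gives an estimate that, by Theorem 2.1, fails for every smooth coating and every exponent $\tau$.

**Theorem 2.2.** *There are absolute constants $\tau,R>1$ with the following property. For every $\theta\in\mathcal S^2$, $0<\alpha<1/2$ and $\varepsilon_0>0$, there is a coating $q$ with*

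$$
\operatorname{supp}q\subset\{2\le|x|\le3R\},\qquad\|q\|_{C^\alpha}\le\varepsilon_0,
$$

*such that, for all $\mathbf k\ge1$, the map $G_{\mathbf k}$ is injective, $\|G_{\mathbf k}\|\le C\mathbf k^4$, and*

$$
\|f\|\le C\mathbf k^{\tau}\|G_{\mathbf k}f\|+C_s\mathbf k^{-s}\|f\|_{H^s}\qquad\text{for all }s\in\mathbb N,\ f\in H^s_0(B_1). \tag{2.1}
$$

*The constants $C,C_s$ may depend on $q$ and $\theta$.*

In fact, almost every sample of the explicit random coating in Section 4.1 has these properties. Applying (2.1) with bandwidth $\min\{\mathbf k,\delta^{-1/(s+\tau)}\}$ shows that

$$
\|f\|_{H^s}\le1,\quad\|G_{\mathbf k}f\|\le\delta\le1\quad\Longrightarrow\quad\|f\|\le C_s\big(\delta^{s/(s+\tau)}+\mathbf k^{-s}\big).
$$

**Corollary 2.3.** *Let $q$ be the coating constructed for Theorem 2.2, and let $0<\eta<1$. There are $c,\mathbf k_1>0$ such that the singular values of (1.2) satisfy*

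$$
\sigma_j(G_{\mathbf k})\ge c\,j^{-\tau/3}\qquad\text{for }\mathbf k\ge\mathbf k_1,\quad j\le(1-\eta)\frac{2}{9\pi}\mathbf k^3 .
$$

The number $\frac2{9\pi}\mathbf k^3=(2\pi)^{-3}|B_1||B_{\mathbf k}|$ is Landau's count [Lan67] of the degrees of freedom in free-space data from *all* directions. One receiver thus reaches any fraction less than one of this count, with polynomial conditioning.

**Remark 2.4.** The coating must be lossless and exactly known. As in [KW25], the data are taken over a continuum of wave numbers. The exponent $\tau$ produced by the proof is large, and we do not optimize it. We do not decide whether (2.1) is possible for coatings of finite smoothness $\alpha\ge1/2$.

## 3. Contraction of the posterior distribution

Let $q$ be as in Theorem 2.2. For $\mathbf k,N\ge1$ we observe

$$
Y=G_{\mathbf k}f+N^{-1/2}W, \tag{3.1}
$$

where $W$ is complex Gaussian white noise on $L^2(0,\mathbf k)$. Fix an integer $s\ge2$ and set

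$$
K=\min\{\mathbf k,N^{1/(2s+2\tau+3)}\}.
$$

Let $\Pi$ be the centered complex Gaussian measure on $L^2(B_1)$ with Cameron–Martin space $H_0^s(B_1)$ and norm $K^{3/2}\|\cdot\|_{H^s}$. Rescaled priors of this type are used in [MNP21]. This prior involves neither the coating nor the singular basis.

**Theorem 3.1.** *There is a constant $C$ such that, for all $\mathbf k,N\ge1$ and $f_0\in H_0^s(B_1)$,*

$$
\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi(f|Y)\le C(1+\|f_0\|^2_{H^s})\,\xi_N^2,\qquad \xi_N=N^{-\frac{s}{2s+2\tau+3}}+\mathbf k^{-s}.
$$

In particular, $\mathbb E_{f_0}\Pi(\|f-f_0\|\ge M\xi_N|Y)\le CM^{-2}$, uniformly in $\mathbf k$, $N$ and $\|f_0\|_{H^s}\le1$.

By the *full aperture model* we mean the observation of $u^\infty_{q,\kappa}[f](\hat x)$ in white noise of level $N^{-1/2}$ on $L^2((0,\mathbf k)\times\mathcal S^2,d\kappa\,d\hat x)$. For $q=0$ this is the model of [KW25].

**Theorem 3.2.** *Let $\mathbf k\ge\max\{1,\log N\}$. In the model (3.1), and in the full aperture model with any coating, every estimator $\hat f$ satisfies*

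$$
\sup\big\{\mathbb E_f\|\hat f-f\|^2:\ f\in H_0^s(B_1),\ \|f\|_{H^s}\le1\big\}\ge c\,\mathbf k^{-2s}.
$$

Hence, for $\log N\le\mathbf k\le N^{1/(2s+2\tau+3)}$, the posterior based on one receiver is rate optimal, and the whole sphere of receivers cannot give a better rate.

## 4. The coating and its spectral lines

### 4.1. Construction

Let $\varepsilon>0$ be small and let $\mathcal A=\{2\le|x|\le3\}$. Fix $0\le h\in C_c^\infty(B_{1/2})$ with $\int h=1$. For $i\ge1$ put

$$
Z_i=\{z\in2^{-i}\mathbb Z^3:B(z,2^{-i})\subset\mathcal A\},\qquad h_{i,z}(x)=\varepsilon2^{-9i}h(2^i(x-z)).
$$

Then $\#Z_i\le C2^{3i}$ and $\int h_{i,z}=\varepsilon2^{-12i}$. For large $i$, every point of $\mathcal A$ lies within $C2^{-i}$ of $Z_i$.

Let $\omega_{i,z},\omega'_{i,z}$ be independent and uniform on $[-1,1]$. The splitter and the diffuser are

$$
q_1(x)=\sum_{i}\sum_{z\in Z_i}\omega_{i,z}h_{i,z}(x),\qquad q_3(x)=\sum_{i}\sum_{z\in Z_i}\omega'_{i,z}h_{i,z}(x/R).
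$$

The constant $R$ will be fixed in Lemma 5.3. Both $q_1$ and $q_3(R\,\cdot)$ have $C^8$ norm at most $C\varepsilon$.

Choose $a>0$ with $a/(2a+2)\ge\alpha$. Let $0\le\zeta\le1$ be smooth, with $\zeta=1$ on $[0,1/2]$ and $\zeta=0$ on $[3/4,\infty)$. With $t=|x|-6$, the mirror is

$$
q_2(x)=\varepsilon\,\zeta(t)\,t^a\cos(t^{-2a-1})\quad(t>0),\qquad q_2(x)=0\quad(t\le0).
$$

Since $|q_2|\le\varepsilon t^a$ and $|\nabla q_2|\le C\varepsilon t^{-a-2}$, its $C^{a/(2a+2)}$ norm is at most $C\varepsilon$.

Set $q_0=q_1+q_2$ and $q=q_0+q_3$. We take $\varepsilon$ so small that $\|q\|_{C^\alpha}\le\varepsilon_0$, $|q|\le1/10$, and

$$
1+p+x\cdot\nabla p\ge\tfrac12\qquad\text{for }p=q_1,q_3. \tag{4.1}
$$

One more absolute smallness condition appears in Lemma 5.3. Estimates that do not mention probability or a fixed sample are uniform in $\omega,\omega'$.

### 4.2. Standard facts

The facts in this paragraph hold for every coating. By Rellich's lemma, unique continuation and the analytic Fredholm theorem, the cut-off resolvent is analytic in $\kappa$ near $[0,\infty)$; see [CK19, Chapter 8]. For $u=\mathcal R_qg$, Green's formula gives

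$$
\kappa\|u^\infty\|^2=16\pi^2\operatorname{Im}\int u\bar g,\qquad u^\infty(\theta)=\int gw, \tag{4.2}
$$

where $w$ is the total field with incident wave $e^{-i\kappa\theta\cdot x}$. Let $H_q=-(1+q)^{-1}\Delta$, which is self-adjoint in $L^2((1+q)dx)$. Stone's formula and (4.2) give, in that space,

$$
\|1_I(\sqrt{H_q})g\|^2=(2\pi)^{-3}\int_I\kappa^2\big\|u^\infty_{q,\kappa}[(1+q)g]\big\|^2\,d\kappa \tag{4.3}
$$

for Borel sets $I\subset(0,\infty)$. Thus the normalized far-field map extends to an isometry that intertwines $H_q$ with multiplication by $\kappa^2$. Finally, $\mathcal R_qP_q\phi=\phi$ for compactly supported $\phi\in H^2$. Hence

$$
u^\infty_{q,\kappa}[\Delta\phi]=-\kappa^2u^\infty_{q,\kappa}[\phi]\qquad\text{for }\phi\in H_0^2(B_1). \tag{4.4}
$$

We use the following nontrapping estimate [GPS19]. If $p\in C^1_c(B_\rho)$, $|p|\le1/10$ and $1+p+x\cdot\nabla p\ge1/2$, then

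$$
\|1_{B_\rho}\mathcal R_p1_{B_\rho}\|\le C_\rho/\kappa\qquad(\kappa\ge1). \tag{4.5}
$$

Suppose that $P_{q_0}u=F$ in $B_5$. Applying (4.5) with $p=q_1$ to a cut-off of $u$, and using Caccioppoli's inequality, we get

$$
\|u\|_{B_\rho}\le C\big(\|u\|_{B_{\rho+1}\setminus B_\rho}+\|F\|_{B_5}\big),\qquad\rho=2,4. \tag{4.6}
$$

We also expand $u=r^{-1}\sum_my_m(r)Y_m(\hat x)$ in orthonormal spherical harmonics, with $-\Delta_{\mathcal S^2}Y_m=L_mY_m$. For $r>3$, the equation $P_{q_0}u=\sum_m F_m(r)Y_m$ becomes

$$
y_m''+Q_my_m=-rF_m,\qquad Q_m=\kappa^2(1+q_2)-L_m/r^2. \tag{4.7}
$$

On an interval where $q_2=F_m=0$, the energy

$$
E_m(r)=|y_m'|^2+(\kappa^2-L_m/r^2)|y_m|^2 \tag{4.8}
$$

is nondecreasing, because $E_m'=2L_mr^{-3}|y_m|^2$.

### 4.3. The mirror

Hölder continuous coefficients that localize waves along a sequence of frequencies were constructed by Castro and Zuazua [CZ02]. For Bragg structures and long-lived resonances, see [OW13]. We need confinement at every large frequency and every angular momentum.

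**Lemma 4.1.** *Fix $M$ and let $\kappa$ be large. Suppose that $u\in H^2(B_7)$ and $P_{q_0}u=g$ in $B_7$, with $g\in L^2(B_1)$. There is $\tilde u\in H^2(\mathbb R^3)$, supported in $\overline B_7$ and equal to $u$ in $B_4$, such that*

$$
\|\tilde u\|\le\|u\|_{B_7},\qquad\|P_{q_0}\tilde u-g\|\le C_M\kappa^{-M}\|u\|_{B_7}.
$$

*Proof.* Fix one harmonic, drop the index $m$, and put $\nu=\kappa+\sqrt L$. We first find an interval $J\subset[4,7]$ and a number $\gamma>0$ such that

$$
|J|\ge\nu^{-1},\qquad \frac{\gamma|J|}{\nu}\ge c\,\nu^{1/(4a+4)},\qquad\|z''+Qz\|\ge\gamma\|z\|\quad\text{for }z\in H^2_0(J). \tag{4.9}
$$

If $L\ge26\kappa^2$, then $Q\le-L/650$ on $J=[4,5]$, and we take $\gamma=L/650$.

Let $L<26\kappa^2$. Then $\nu\simeq\kappa$, and $\kappa^2/4\le\kappa^2-L/r^2\le\kappa^2$ for $r\ge6$. By the intermediate value theorem, there is $t_0\simeq\kappa^{-1/(2a+2)}$ with

$$
(2a+1)t_0^{-2a-2}=2k_*,\qquad k_*:=\big(\kappa^2-L/(6+t_0)^2\big)^{1/2}.
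$$

Put $\mu=\varepsilon\kappa^2t_0^a$. For $|\varsigma|\le\eta t_0^{a+3/2}$, Taylor's formula gives

$$
Q(6+t_0+\varsigma)=k_*^2+\mu\cos(2k_*\varsigma-t_0^{-2a-1})+\mu\big(O(\eta^2)+o(1)\big).
$$

The term $O(\eta^2)$ comes from the phase. The term $o(1)$ comes from the amplitude and from $L/r^2$. Fix $\eta$ so that the total error is at most $\mu/12$ for large $\kappa$.

The first instability interval of Mathieu's equation $z''+(\mathsf a-2\mathsf q\cos2x)z=0$ has endpoints $1\pm\mathsf q+O(\mathsf q^2)$ (DLMF §§28.6, 28.17). It is a gap in the spectrum on $L^2(\mathbb R)$. Since $\mu/k_*^2\to0$, rescaling shows that $k_*^2$ has distance at least $\mu/3$ from the spectrum of $-\partial_\varsigma^2-\mu\cos(2k_*\varsigma-t_0^{-2a-1})$. Hence the last inequality in (4.9) holds on this window with $\gamma=\mu/4$. Also $|J|\gg\nu^{-1}$ and $\gamma|J|/\nu\simeq t_0^{-1/2}$. This proves (4.9).

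For fixed $n$, let $J_l$, $0\le l\le n$, be the interval concentric with $J$ of length $(1-l/(2n))|J|$. Since $|y''|\le C\nu^2|y|$, interpolation gives $\|y'\|_{J_l}\le C\nu\|y\|_{J_l}$. Apply (4.9) to $\chi y$, where $\chi\in C_c^\infty(J_l)$ equals one on $J_{l+1}$. This gives

$$
\|y\|_{J_{l+1}}\le C_n\frac{\nu}{\gamma|J|}\|y\|_{J_l}.
$$

For large enough $n$, it follows that $\|y\|_{J_n}\le C\nu^{-M-2}\|y\|_J$.

Choose $0\le\chi_m\le1$ equal to one to the left of $J_n$ and zero to its right, with $|\chi_m^{(l)}|\le C|J|^{-l}$ for $l=1,2$. Then

$$
\|[\partial_r^2,\chi_m]y_m\|\le C\kappa^{-M}\|y_m\|_{(4,7)}.
$$

The function $\tilde u=r^{-1}\sum\chi_my_mY_m$ satisfies the stated bounds. It lies in $H^2$ because $\tilde u$ and $\Delta\tilde u$ lie in $L^2$. ∎

### 4.4. The splitter

Let $H_D$ be the Dirichlet realization of $-(1+q_0)^{-1}\Delta$ in $B_8$. Denote its eigenvalues by $\lambda_1^2\le\lambda_2^2\le\cdots$. Let $\psi_j$ be real eigenfunctions, orthonormal in $L^2((1+q_0)dx)$. By the min–max principle, $\lambda_j\simeq j^{1/3}$. Put $m_j=\|\psi_j\|_{B_1}$, and call $j$ *visible* if $m_j\ge\lambda_j^{-4}$.

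The next lemma is a level spacing estimate; compare [DE21]. Because bumps of every small size are available, convexity gives a short proof.

**Lemma 4.2.** *There is an absolute constant $M_0$ such that, almost surely, all sufficiently large visible $j$ satisfy*

$$
|\lambda_l^2-\lambda_j^2|\ge\lambda_j^{-M_0}\qquad\text{for every }l\ne j.
$$

*Proof.* All exponents in this proof are absolute, and $j$ is large. For real $\mathsf n\in L^\infty(B_8)$, let

$$
S_j(\mathsf n)=\sup\sum_{l=1}^j\int\mathsf n\varphi_l^2.
$$

The supremum is over real systems in $H_0^1(B_8)$ that are orthonormal for $\int\nabla\varphi\cdot\nabla\varphi'$. The function $S_j$ is convex, with Lipschitz constant at most $Cj$. For $\mathsf n=1+q_0$, Ky Fan's principle gives $S_j(\mathsf n)=\sum_{l\le j}\lambda_l^{-2}$, attained at $\phi_l=\psi_l/\lambda_l$.

Suppose that $j$ or $j+1$ is visible and that $\lambda_j^{-2}-\lambda_{j+1}^{-2}\le\delta$. By (4.6) with $\rho=2$, there is $x_0\in\mathcal A$ with $\phi_j(x_0)^2+\phi_{j+1}(x_0)^2\ge j^{-C}$. Rotate $(\phi_j,\phi_{j+1})$ into a pair $(\varphi_+,\varphi_-)$ with $\varphi_-(x_0)=0$.

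By interior regularity, $\|\varphi_\pm\|_{C^1(B_4)}\le j^C$. Choose a deterministic level $i$ with $2^{-i}\simeq j^{-C_1}$, where $C_1$ is large, and let $z\in Z_i$ be nearest to $x_0$. Then

$$
\int h_{i,z}(\varphi_+^2-\varphi_-^2)\ge\sigma:=j^{-C_2}.
$$

Put $t=4\delta/\sigma$. Testing $S_j(\mathsf n\pm th_{i,z})$ with $\phi_1,\dots,\phi_{j-1},\varphi_\pm$ gives

$$
D_z:=S_j(\mathsf n+th_{i,z})+S_j(\mathsf n-th_{i,z})-2S_j(\mathsf n)\ge t\sigma-2\delta=t\sigma/2. \tag{4.10}
$$

Now fix any $z\in Z_i$. Convexity gives $D_z\ge0$ for every sample. The integral over $[-1,1]$ of the second difference, with step $t$, of a function with Lipschitz constant $\ell$ is at most $2\ell t^2$. Integrating in $\omega_{i,z}$ therefore gives $\mathbb ED_z\le Cjt^2$.

By Markov's inequality, the probability that (4.10) holds for some $z$ is at most $C2^{3i}j\delta/\sigma^2$. This is at most $j^{-2}$ if $\delta=j^{-C_3}$ with $C_3$ large. The Borel–Cantelli lemma completes the proof. ∎

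### 4.5. The lines

From now on, fix a sample $q_1$ for which Lemma 4.2 holds. For $f\in L^2(B_1)$, let

$$
\mathcal E_\kappa(f)=\|u^\infty_{q_0,\kappa}[f]\|_{\mathcal S^2}
$$

be the size of the radiation without the diffuser. For visible $j$ and a parameter $D$, define

$$
e_j=m_j^{-2}1_{B_1}\psi_j,\qquad I_j=[\lambda_j-\lambda_j^{-D},\lambda_j+\lambda_j^{-D}].
$$

Then $\langle e_j,\psi_j\rangle=1$ and $\|e_j\|\le\lambda_j^4$.

**Proposition 4.3.** *Fix $D\ge2M_0+4$. For large visible $j$, the intervals $I_j$ are disjoint,*

$$
\int_{I_j}\mathcal E_\kappa(e_j)^2\,d\kappa\ge4\lambda_j^{-2}, \tag{4.11}
$$

*and every $g\in L^2(B_1)$ with $\langle g,\psi_j\rangle=0$ satisfies*

$$
\int_{I_j}\mathcal E_\kappa(g)^2\,d\kappa\le\lambda_j^{-D}\|g\|^2. \tag{4.12}
$$

*Proof.* Disjointness follows from Lemma 4.2. In the rest of the proof, norms carry the weight $1+q_0$, and $\mathsf P=1_{I_j}(\sqrt{H_{q_0}})$.

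Apply Lemma 4.1 to $\psi_j$, with $\kappa=\lambda_j$ and $M=D+5$. Then $\|\tilde\psi_j\|\le3/2$, and the spectral theorem gives $\|(1-\mathsf P)\tilde\psi_j\|\le C\lambda_j^{-5}$. Therefore

$$
1=\langle e_j,\tilde\psi_j\rangle\le\tfrac32\|\mathsf Pe_j\|+C\lambda_j^{-1}.
$$

Thus $\|\mathsf Pe_j\|\ge1/2$, and (4.3) gives (4.11).

If $g\perp\psi_j$, Lemma 4.2 provides a solution of $(H_D-\lambda_j^2)u=g$ with $\|u\|\le\lambda_j^{M_0}\|g\|$. By Lemma 4.1,

$$
\|\mathsf Pg\|\le\|\mathsf P(H_{q_0}-\lambda_j^2)\tilde u\|+C\lambda_j^{-D}\|u\|\le C\lambda_j^{1-D+M_0}\|g\|.
$$

Now (4.3) gives (4.12). ∎

## 5. A quantitative estimate for the diffuser

A line might radiate almost nothing in the direction $\theta$. This section shows that the diffuser makes this unlikely.

### 5.1. Resolvent bounds

We need the principle that trapping does not affect the resolvent far from the trap [Bur02, CV02, Dat14]. Those works assume more regularity than $q_2$ has, so we adapt their energy method to our coating.

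**Lemma 5.1.** *There is an absolute constant $C_0$ such that $\|1_{B_9}\mathcal R_{q_0}1_{B_9}\|\le e^{C_0\kappa}$ for large $\kappa$.*

*Proof.* Let $u=\mathcal R_{q_0}F$ with $F\in L^2(B_9)$. If $L_m\le100\kappa^2$, the monotonicity of (4.8) gives

$$
|y_m'(20)|^2+\tfrac34\kappa^2|y_m(20)|^2\le E_m(\infty)=\kappa^2|u_m^\infty|^2/(8\pi^2).
$$

Gronwall's inequality on $[4,20]$ then gives $\|y_m\|_{(4,9)}\le e^{C\kappa}(|u^\infty_m|+\|rF_m\|)$.

If $L_m>100\kappa^2$, then $Q_m\le-\kappa^2/10$ on $[3,9]$. Moreover $\operatorname{Re}(y_m'\bar y_m)(9)\le0$, since $|rh_\ell^{(1)}(\kappa r)|$ is nonincreasing for each spherical Hankel function (DLMF §10.49(iv)). Multiply (4.7) by $\chi^2\bar y_m$, where $\chi(3)=0$ and $\chi=1$ on $[4,9]$. Integration by parts gives

$$
\|y_m\|_{(4,9)}\le C\kappa^{-1}\big(\|y_m\|_{(3,4)}+\|rF_m\|\big).
$$

Sum the squares, use (4.6) with $\rho=4$, and absorb the term $C\kappa^{-1}\|u\|_{B_4}$. We obtain $\|u\|_{B_9}\le e^{C\kappa}(\|u^\infty\|+\|F\|)$. Finally, $\|u^\infty\|^2\le C\|u\|_{B_9}\|F\|$ by (4.2). ∎

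Put $A=30+20C_0$. For $R\ge5A$ let

$$
\Omega=\{2A<|x|<4R\},\qquad\mathcal D=\{2R\le|x|\le3R\}\supset\operatorname{supp}q_3.
$$

**Lemma 5.2.** *Let $\kappa$ be large, $f\in L^2(B_1)$, $g\in L^2(\Omega)$ and $u=\mathcal R_q(f+g)$. With $C$ independent of $R$,*

$$
\|u\|_\Omega\le C\big(R^{1/2}\|u^\infty\|+R\kappa^{-1}\|g\|+\|f\|\big), \tag{5.1}
$$

$$
\|\mathcal R_qg\|_\Omega\le CR\kappa^{-1}\|g\|. \tag{5.2}
$$

*This includes the case $q_3=0$.*

*Proof.* Regard $y(r)=ru(r\,\cdot)$ as an element of $L^2(\mathcal S^2)$, and write $\mathsf L=-\Delta_{\mathcal S^2}$. For $r\ge7$ put

$$
E=\|y'\|^2+\kappa^2\langle(1+q_3)y,y\rangle-r^{-2}\langle\mathsf Ly,y\rangle .
$$

The equation gives

$$
(rE)'=\|y'\|^2+\kappa^2\langle(1+q_3+r\partial_rq_3)y,y\rangle+r^{-2}\langle\mathsf Ly,y\rangle-2r\operatorname{Re}\langle rg,y'\rangle.
$$

As in (4.8), $E(4R)\le E(\infty)=\kappa^2\|u^\infty\|^2/(8\pi^2)$. Let $X^2=\int_A^{4R}(\|y'\|^2+\kappa^2\|y\|^2)\,dr$. Integrating and using (4.1), we get

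$$
\tfrac12X^2\le R\kappa^2\|u^\infty\|^2+8R\|g\|X-AE(A). \tag{5.3}
$$

To bound the last term, take a radial $\chi\in C_c^\infty(B_{2A})$ equal to one on $B_A$. Put $u_1=-\Phi_\kappa*([\Delta,\chi]u)$. Then

$$
\|u_1\|_{B_9}\le CX,\qquad\chi u=u_1+\mathcal R_{q_0}(f+\kappa^2q_0u_1).
$$

Lemma 5.1 therefore gives $\|u\|_{B_9}\le C\kappa^2e^{C_0\kappa}(X+\|f\|)$.

Harmonics with $L_m\le A^2\kappa^2$ have $E_m(A)\ge0$. For the others,

$$
E_m(A)\ge E_m(8)\ge-L_m|y_m(8)|^2,\qquad(|y_m|^2)''\ge\frac{L_m}{50}|y_m|^2\quad\text{on }[7,9].
$$

The second inequality implies, for $0\le t\le1$,

$$
|y_m(8+t)|^2+|y_m(8-t)|^2\ge2\cosh\big(t\sqrt{L_m/50}\big)|y_m(8)|^2.
$$

Hence $L_m|y_m(8)|^2\le Ce^{-\sqrt{L_m}/10}\|y_m\|^2_{(7,9)}$. Summing,

$$
-E(A)\le Ce^{-A\kappa/10}\|u\|_{B_9}^2\le C\kappa^4e^{-3\kappa}(X^2+\|f\|^2).
$$

Inserting this in (5.3) proves (5.1). When $f=0$, (4.2) gives $\kappa\|u^\infty\|^2\le C\|u\|_\Omega\|g\|$, and (5.2) follows. ∎

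### 5.2. The Green function

Let $\Gamma(x,y)=\Gamma(y,x)$ be the kernel of $\mathcal R_q$. The inner shells may shield one point of $\mathcal D$ from another. The next lemma connects them through a third point.

**Lemma 5.3.** *There is an absolute choice of $R$ such that the following holds for small $\varepsilon$ and large $\kappa$. For all $x,z\in\mathcal D$, there is $y\in\mathcal D$ with*

$$
|y-x|,\ |y-z|\ge1,\qquad|\Gamma(x,y)|,\ |\Gamma(z,y)|\ge c.
$$

*Proof.* We first approximate the kernel $\Gamma_3$ of $\mathcal R_{q_3}$. After dilation by $R$, the metric $\mathsf g=(1+q_3)dx^2$ is within $C\varepsilon$ of the Euclidean metric in $C^8$. For small $\varepsilon$, normal coordinates centered at $x$ therefore cover $B_{6R}$. After dilation, they are $C^7$-close to Euclidean coordinates.

Let $d$ be the radial coordinate and $\Theta$ the volume density in these coordinates, with $\Theta(x)=1$. Put $\phi=(1+q_3)^{1/4}$ and

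$$
U(y)=\phi(x)\phi(y)\Theta(y)^{-1/2}\frac{e^{i\kappa d(y)}}{4\pi d(y)}.
$$

This is the first term of Hadamard's parametrix [Hör, §17.4]. The conformal change formula and the polar form of $\Delta_{\mathsf g}$ give

$$
\begin{gathered}
P_{q_3}u=-\phi^5\big(\Delta_{\mathsf g}-\tfrac18\operatorname{Scal}_{\mathsf g}+\kappa^2\big)(u/\phi),\\
(\Delta_{\mathsf g}+\kappa^2)\frac{\Theta^{-1/2}e^{i\kappa d}}{4\pi d}=-\phi(x)^{-6}\delta_x+\frac{(\Delta_{\mathsf g}\Theta^{-1/2})e^{i\kappa d}}{4\pi d}.
\end{gathered}
$$

Take $\chi\in C_c^\infty(B_{6R})$ equal to one on $B_{5R}$. Then

$$
P_{q_3}(\chi U)=\delta_x+F_1+F_2,\qquad\|F_1\|\le C_R,\qquad F_2=e^{i\kappa d}(\kappa b_1+b_0),
$$

where $b_0,b_1$ are bounded in $C^3$ and supported in $\{5R\le|y|<6R\}$.

For $y'\in B_{4R}$, the radial derivative of $d(y)+|y-y'|$ is at least one on this shell. Three integrations by parts give $\Phi_\kappa*F_2=O_R(\kappa^{-2})$ in $B_{4R}$. Now use (4.5) and

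$$
\mathcal R_{q_3}F_2=\Phi_\kappa*F_2+\mathcal R_{q_3}(\kappa^2q_3\,\Phi_\kappa*F_2).
$$

We obtain

$$
\|\Gamma_3(x,\cdot)-U\|_{B_{4R}}\le C_R/\kappa. \tag{5.4}
$$

Next take $\chi_0\in C_c^\infty(B_{3A})$ equal to one on $B_{2A}$. Then

$$
\Gamma(x,\cdot)=(1-\chi_0)\Gamma_3(x,\cdot)-\mathcal R_qg,\qquad g=[\Delta,\chi_0]\Gamma_3(x,\cdot).
$$

Since $|U(y)|\simeq|x-y|^{-1}$, Caccioppoli's inequality and (5.4) give

$$
\|g\|\le C\kappa\|\Gamma_3(x,\cdot)\|_{B_{4A}}\le C\kappa/R
$$

once $\kappa$ is large in terms of $R$. By (5.2) and (5.4), $\|\Gamma(x,\cdot)-U\|_{\mathcal D}\le C$, with $C$ independent of $R$.

On $\mathcal D$ we have $|U|\ge2c_1/R$, with $c_1$ absolute. Hence the subset of $\mathcal D$ where $|\Gamma(x,\cdot)|<c_1/R$ has volume at most $CR^2$. The same holds with $z$ in place of $x$. Since $|\mathcal D|\simeq R^3$, these two sets and two unit balls cannot cover $\mathcal D$ when $R$ is large. ∎

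The constant $R$ is now fixed.

### 5.3. The signal at the receiver

Let $\mathbb P'$ denote probability with respect to $\omega'$.

**Proposition 5.4.** *There is an absolute constant $\tau_0$ such that the following holds for large $\kappa$ and every $f\in L^2(B_1)$. For all $\omega'$,*

$$
|Gf(\kappa)|\le C\kappa^3\big(\mathcal E_\kappa(f)+\|f\|\big). \tag{5.5}
$$

*If $\mathcal E_\kappa(f)\ge\|f\|>0$, then*

$$
\mathbb P'\big(|Gf(\kappa)|\le\kappa^{-\tau_0}\mathcal E_\kappa(f)\big)\le\kappa^{-6}. \tag{5.6}
$$

*Proof.* All exponents below are absolute.

**Step 1: bounds on the fields.** Let $v_0=\mathcal R_{q_0}f$ and $v=\mathcal R_qf$. Then

$$
v=v_0+\mathcal R_q(\kappa^2q_3v_0),\qquad v_0=v-\mathcal R_{q_0}(\kappa^2q_3v). \tag{5.7}
$$

Lemma 5.2 and the first identity give $\|v\|_\Omega\le C\kappa(\mathcal E_\kappa(f)+\|f\|)$.

Take $\chi\in C_c^\infty(B_{3R})$ equal to one near $\overline B_{2R}$. The function $(1-\chi)v$ is a free outgoing wave whose source $(1-\chi)\kappa^2q_3v+[\Delta,\chi]v$ is supported in $\mathcal D$. Hence

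$$
\sup|v^\infty|\le C\kappa^2\|v\|_{\mathcal D},
$$

which proves (5.5). The same argument and (5.2) give

$$
\sup|u^\infty_{q,\kappa}[g]|\le C\kappa\|g\|\qquad\text{for }g\in L^2(\Omega), \tag{5.8}
$$

and likewise for $q_0$. The second identity in (5.7) now gives $\mathcal E_\kappa(f)\le C\kappa^3\|v\|_{\mathcal D}$.

Let $w$ be the total field in (4.2). By (5.8) and duality, $\|w\|_\Omega\le C\kappa$. The source $g=P_q((1-\chi)\Phi_\kappa)$ is supported in $\mathcal D$, has norm at most $C\kappa^2$, and has far field identically one. Thus (4.2) gives $\|w\|_{\mathcal D}\ge c\kappa^{-2}$.

To prove (5.6), normalize $\mathcal E_\kappa(f)=1\ge\|f\|$. This normalization does not depend on $\omega'$. By the above, there are $x,z\in\mathcal D$ with

$$
|v(x)|,\ |w(z)|\ge\kappa^{-4}. \tag{5.9}
$$

Let $\mathcal D_1$ be the unit neighborhood of $\mathcal D$. By (5.2), local $H^2$ regularity and duality, $\|\Gamma(y,\cdot)\|_\Omega\le C\kappa$ for $y\in\mathcal D_1$. Interior estimates therefore give an exponent $b$ such that, on $\mathcal D_1$,

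$$
|v|+|w|+|\nabla v|+|\nabla w|\le\kappa^b,\qquad(|\Gamma|+|\nabla\Gamma|)(y,y')\le\kappa^b|y-y'|^{-b}. \tag{5.10}
$$

**Step 2: at most three scatterings suffice.** For distinct points define

$$
T_l(y_1,\dots,y_l)=\sum_{\pi}v(y_{\pi(1)})\Big[\prod_{n=1}^{l-1}\Gamma(y_{\pi(n)},y_{\pi(n+1)})\Big]w(y_{\pi(l)}),
$$

where $\pi$ runs over the permutations of $\{1,\dots,l\}$. We claim that, for a large enough exponent $b_1$, there are $l\le3$ and $l$ points of $\mathcal D$, at mutual distances at least $\kappa^{-b_1}$, where $|T_l|\ge\kappa^{-b_1}$.

Suppose not. Call a quantity *negligible* if it is bounded by $\kappa^{C-b_1}$, with $C$ independent of $b_1$. Since $T_1=vw$, (5.9) shows that $w(x)$ and $v(z)$ are negligible. Comparing $v(x)$ with $v(z)$ and using (5.10), we get $|x-z|\ge\kappa^{-b-5}$. Hence $|\Gamma(x,z)|\le\kappa^C$.

Choose $y$ by Lemma 5.3. From

$$
T_2(x,y)=\Gamma(x,y)\big(v(x)w(y)+v(y)w(x)\big)
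$$

we see that $w(y)$ is negligible. Similarly, $T_2(y,z)$ shows that $v(y)$ is negligible.

Five of the six terms of $T_3(x,y,z)$ contain one of $v(y),v(z),w(x),w(y)$, so they are negligible. The remaining term is $v(x)\Gamma(x,y)\Gamma(y,z)w(z)$, whose modulus is at least $c\kappa^{-8}$. For large $b_1$ this is a contradiction.

**Step 3: derivatives in the random variables.** Choose a deterministic level $i$ with $2^{-i}\simeq\kappa^{-b_2}$. Condition on the variables at all other levels, and regard $V=Gf(\kappa)$ as a function of $(\omega'_{i,z})_{z\in Z_i}$. Write $\partial_z=\partial/\partial\omega'_{i,z}$. The resolvent identity gives

$$
\partial_{z_1}\cdots\partial_{z_l}V=\kappa^{2l}\int T_l(y_1,\dots,y_l)\prod_{n=1}^lh_{i,z_n}(y_n/R)\,dy_1\cdots dy_l. \tag{5.11}
$$

By (5.10), the gradient of $T_l$ near the configuration from Step 2 is bounded by a fixed power of $\kappa$. Choose the bumps nearest to the points of that configuration. If $b_2$ is large, then on the product of their supports $T_l$ differs from its value at the configuration by at most $\kappa^{-b_1}/2$. The bumps are nonnegative and have integral $\varepsilon R^32^{-12i}$.

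It follows that there is an exponent $b_3$ such that, at *every* point of $[-1,1]^{Z_i}$:

- some derivative of $V$ of order $1$, $2$ or $3$ has modulus at least $\kappa^{-b_3}$;
- all derivatives of order at most $4$ have modulus at most $\kappa^{b_3}$.

The second assertion follows from (5.11), (5.2) and Step 1.

**Step 4: a sublevel set estimate.** If $\varphi\in C^2([-1,1];\mathbb C)$, $|\varphi''|\le B$ and $0<\sigma\le B$, then

$$
\big|\{|\varphi|\le\eta,\ |\varphi'|\ge\sigma\}\big|\le20B\eta/\sigma^2. \tag{5.12}
$$

Indeed, divide $[-1,1]$ into at most $5B/\sigma$ intervals of length at most $\sigma/(2B)$. On each interval that meets the set, $|\varphi(t)-\varphi(t')|\ge\sigma|t-t'|/2$. So the set has measure at most $4\eta/\sigma$ in that interval.

Put $\eta_3=\kappa^{-b_3}$ and $\eta_{l-1}=\kappa^{-b_4}\eta_l^2$ for $l=3,2,1$. Suppose that $|V|\le\eta_0$. Let $l\in\{1,2,3\}$ be the least order for which some derivative has modulus at least $\eta_l$. It exists by Step 3.

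That derivative has the form $\partial_z\varphi$, where $\varphi$ is a derivative of order $l-1$ and $|\varphi|\le\eta_{l-1}$. For each fixed choice of $\varphi$ and $z$, (5.12) bounds the probability of this event by $C\kappa^{b_3-b_4}$. There are at most $C\kappa^{9b_2}$ choices. Taking $b_4=b_3+9b_2+7$ proves (5.6), with $\tau_0=8b_3+7b_4$. ∎

## 6. Proofs of the results in Section 2

*Proof of Theorem 2.2.* Put $\tau=\tau_0+2$ and $D=2M_0+2\tau+16$. The bound $\|G_{\mathbf k}\|\le C\mathbf k^4$ follows from (5.5), (4.3), and the continuity of the cut-off resolvent at bounded frequencies.

**Step 1: every line reaches the receiver.** For large visible $j$, let

$$
I_j'=\{\kappa\in I_j:\mathcal E_\kappa(e_j)\ge\|e_j\|\}.
$$

The rest of $I_j$ contributes at most $2\lambda_j^{8-D}$ to (4.11). Thus $I_j'$ has mass at least $2\lambda_j^{-2}$ for the measure $\mathcal E_\kappa(e_j)^2d\kappa$. Neither the set nor the measure depends on $\omega'$.

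Apply (5.6), Fubini's theorem and Markov's inequality. Outside an event of probability $C\lambda_j^{-6}$, the inequality $|Ge_j(\kappa)|>\kappa^{-\tau_0}\mathcal E_\kappa(e_j)$ holds on a subset of $I_j'$ carrying at least half of its mass. Since $\lambda_j^{-6}\simeq j^{-2}$, almost every $\omega'$ satisfies

$$
\|Ge_j\|_{I_j}\ge\lambda_j^{-\tau}\qquad\text{for all large visible }j. \tag{6.1}
$$

Fix such a sample.

**Step 2: each line gives one coefficient.** Let $f\in L^2(B_1)$ and $f_j=\langle f,\psi_j\rangle$. For visible $j$, the function $g=f-f_je_j$ is the orthogonal projection of $f$ onto the complement of $1_{B_1}\psi_j$. By (5.5) and (4.12),

$$
\|Gg\|_{I_j}\le C\lambda_j^{3-D/2}\|f\|.
$$

Together with (6.1), this gives, for large visible $j$,

$$
|f_j|\le\lambda_j^{\tau}\|Gf\|_{I_j}+\lambda_j^{-4}\|f\|. \tag{6.2}
$$

If $j$ is not visible, then (6.2) holds with $I_j=\emptyset$, by the Cauchy–Schwarz inequality.

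**Step 3: injectivity.** This step and the next follow the compactness–uniqueness method of [BLR92]. Let $\mathcal N$ be the closed subspace of $f\in L^2(B_1)$ with $Gf=0$ on $(0,\infty)$. By analyticity, $\mathcal N$ is the kernel of every $G_{\mathbf k}$.

Since $\sum\lambda_j^{-4}<\infty$, (6.2) shows that $\mathcal N$ lies in the domain of $H_D$, with $\|H_Df\|\le C\|f\|$. Thus $\mathcal N$ is a finite-dimensional subspace of $H_0^2(B_1)$. By (4.4), it is invariant under $\Delta$. If it were nonzero, it would contain a compactly supported eigenfunction of $\Delta$ on $\mathbb R^3$, which is impossible. Hence $\mathcal N=\{0\}$.

**Step 4: the estimate.** Write $\mathsf t_K(f)^2=\sum_{\lambda_j>K}|f_j|^2$. Choose $j_0$ so that (6.2) and the disjointness of the $I_j$ hold for $j\ge j_0$, and so that $\sum_{j\ge j_0}\lambda_j^{-8}\le1/4$. Squaring and summing (6.2) gives

$$
\tfrac12\|f\|^2\le2\mathbf k^{2\tau}\|G_{\mathbf k}f\|^2+\mathsf t_{\mathbf k-1}(f)^2+\sum_{j<j_0}|f_j|^2. \tag{6.3}
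$$

We claim that there are $C_*$ and $\mathbf k_0\ge2$ such that

$$
\|f\|\le C_*\big(\mathbf k^\tau\|G_{\mathbf k}f\|+\mathsf t_{\mathbf k-1}(f)\big)\qquad\text{for }\mathbf k\ge\mathbf k_0,\ f\in L^2(B_1). \tag{6.4}
$$

Otherwise, there are $\mathbf k_n\to\infty$ and unit vectors $f^{(n)}$ for which the bracket tends to zero. A weak limit of a subsequence lies in $\mathcal N$. By (6.3) it is nonzero, contradicting Step 3.

Finally, let $f\in H_0^s(B_1)$. Since $q_0=0$ in $B_2$,

$$
\mathsf t_K(f)\le K^{-s}\|H_D^{s/2}f\|=K^{-s}\|(-\Delta)^{s/2}f\|_{\mathbb R^3}. \tag{6.5}
$$

This and (6.4) prove (2.1) for $\mathbf k\ge\mathbf k_0$. For smaller $\mathbf k$, it suffices to enlarge $C_s$. ∎

*Proof of Corollary 2.3.* By (4.2), $G_{\mathbf k}$ has a bounded kernel, so it is compact. Choose $\beta<1$ with $\beta^3>1-\eta$, and then $s$ with $C_*\beta^s\le1/2$.

Apply Weyl's law to the Dirichlet problem for $(-\Delta)^s$ in $B_1$ [Agm65]. As $K\to\infty$, it gives a subspace of $H_0^s(B_1)$ of dimension $(\frac2{9\pi}+o(1))\beta^3K^3$ on which

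$$
\|(-\Delta)^{s/2}f\|\le\beta^s(K-1)^s\|f\|.
$$

By (6.4) and (6.5), $\|G_Kf\|\ge(2C_*)^{-1}K^{-\tau}\|f\|$ on this subspace. The max–min principle gives $\sigma_j(G_K)\ge cK^{-\tau}$ for $j\le(1-\eta)\frac2{9\pi}K^3$ and all $K\ge\mathbf k_1$, with $\mathbf k_1$ large.

For $j$ as in the statement, take

$$
K=\max\Big\{\mathbf k_1,\Big(\frac{9\pi j}{2(1-\eta)}\Big)^{1/3}\Big\}\le\mathbf k,
$$

and use $\sigma_j(G_{\mathbf k})\ge\sigma_j(G_K)$. ∎

*Proof of Theorem 2.1.* Here $q$ is smooth and supported in some $B_\rho$. Put $\hbar=\mathbf k^{-1/2}$.

Choose $\eta_0\in\mathcal S^2\setminus\Sigma$. Join $0$ to $x_*=t\eta_0$ by a minimizing geodesic of the metric $(1+q)dx^2$. Its last part is a straight segment from $\partial B_\rho$ to $x_*$. For large $t$, its final direction $\eta_*$ therefore lies outside $\Sigma$, and $\eta_*\cdot(x_*-y)>0$ for all $y\in\overline B_\rho$.

Let $\eta$ be its initial direction. Let $f=f_{\mathbf k}$ be the normalized multiple of

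$$
\chi(x)e^{ix\cdot\eta/\hbar-|x|^2/(2\hbar)},
$$

where $\chi\in C_c^\infty(B_1)$ equals one near $0$. Then $\|f\|_{H^s}\le C_s\hbar^{-s}$. For $\kappa\le1$, its far field is uniformly $O(\hbar^\infty)$, by (4.2) and integration by parts. It remains to consider $1\le\kappa\le\hbar^{-2}$.

By Egorov's theorem [Zwo12], $e^{-it\hbar H_q}$ transports semiclassical wave front sets along the geodesic flow. Thus, for a suitable $T$,

$$
e^{-iT\hbar H_q}f=g+O_{L^2}(\hbar^\infty),\qquad g=\chi_1(x)\chi_2(-i\hbar\nabla)e^{-iT\hbar H_q}f.
$$

Here $\chi_1,\chi_2$ are cut-offs to small neighborhoods of $x_*$ and $\eta_*$, respectively.

For $x\in\operatorname{supp}\chi_1$, $\xi\in\operatorname{supp}\chi_2$, $\theta\in\Sigma$ and $y\in B_\rho$, both vectors

$$
\frac\xi\hbar-\kappa\theta,\qquad\frac\xi\hbar+\kappa\frac{x-y}{|x-y|}
$$

have length at least $c(\hbar^{-1}+\kappa)$. Put $F_\kappa=\kappa^2q\,\Phi_\kappa*g$. Nonstationary phase gives, uniformly for $0\le\kappa\le\hbar^{-2}$,

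$$
\sup_{\theta\in\Sigma}|\hat g(\kappa\theta)|+\|F_\kappa\|+\|\partial_\kappa F_\kappa\|=O(\hbar^\infty). \tag{6.6}
$$

Let $r_\kappa=e^{-iT\hbar\kappa^2}f-g+F_\kappa$. Since $\mathcal R_qg=\Phi_\kappa*g+\mathcal R_qF_\kappa$,

$$
u^\infty_{q,\kappa}[r_\kappa](\hat x)=e^{-iT\hbar\kappa^2}u^\infty_{q,\kappa}[f](\hat x)-\hat g(\kappa\hat x). \tag{6.7}
$$

The left side is $O(\hbar^\infty)$ in $L^2((1,\mathbf k)\times\mathcal S^2)$. For the first two terms of $r_\kappa$, this follows from the intertwining property after (4.3). For the third, write $F_\kappa=\int_0^\kappa\partial_tF_t\,dt$ and use (4.3), (6.6) and Minkowski's inequality.

It remains to pass to the supremum over directions. For smooth $q$, the cut-off resolvent has norm at most $e^{C\kappa}$ [Bur02, Dat14]. Hence

$$
u^\infty_{q,\kappa}[r_\kappa](\hat x)=\int e^{-i\kappa\hat x\cdot y}F(y)\,dy,
$$

where $F$ has support in a fixed ball and $\|F\|\le Ce^{C\kappa}$. Replacing the exponential by its Taylor polynomial of degree $n=\lceil\hbar^{-3}\rceil$ changes the integral by $O(\hbar^\infty)$. A polynomial $p$ of degree $n$ satisfies $\sup_{\mathcal S^2}|p|\le(n+1)\|p\|_{\mathcal S^2}$. Therefore

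$$
\sup_{\mathcal S^2}|u^\infty_{q,\kappa}[r_\kappa]|\le C\hbar^{-3}\|u^\infty_{q,\kappa}[r_\kappa]\|_{\mathcal S^2}+O(\hbar^\infty).
$$

Squaring, integrating in $\kappa$, and using (6.6) and (6.7) proves the theorem. ∎

## 7. Proofs of the results in Section 3

*Proof of Theorem 3.1.* On $H_0^s(B_1)$ consider the closed form

$$
\mathcal Q(f)=N\|G_{\mathbf k}f\|^2+K^3\|f\|_{H^s}^2.
$$

Let $\mathsf C$ be the inverse of the associated operator in $L^2(B_1)$. By Gaussian conjugacy [KvdVvZ11], the posterior has covariance $\mathsf C$ and mean $\bar f=N\mathsf CG_{\mathbf k}^*Y$.

Apply (2.1) with bandwidth $K\le\mathbf k$. Since $N\ge K^{2s+2\tau+3}$,

$$
\|f\|^2\le CK^{-2s-3}\mathcal Q(f). \tag{7.1}
$$

By (7.1), Weyl's law and the min–max principle, the $j$-th eigenvalue of $\mathsf C$ is at most $C\min\{K^{-2s-3},K^{-3}j^{-2s/3}\}$. Since $2s>3$, this gives $\operatorname{tr}\mathsf C\le CK^{-2s}$.

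The covariance of $\bar f$ is $N\mathsf CG_{\mathbf k}^*G_{\mathbf k}\mathsf C\le\mathsf C$. The bias $b=f_0-\mathbb E_{f_0}\bar f$ satisfies

$$
\mathcal Q(b,\varphi)=K^3\langle f_0,\varphi\rangle_{H^s}\qquad\text{for all }\varphi\in H_0^s(B_1).
$$

Taking $\varphi=b$ gives $\mathcal Q(b)\le K^3\|f_0\|^2_{H^s}$. By (7.1), $\|b\|^2\le CK^{-2s}\|f_0\|_{H^s}^2$. Thus

$$
\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi(f|Y)\le\|b\|^2+2\operatorname{tr}\mathsf C\le C(1+\|f_0\|^2_{H^s})K^{-2s}.
$$

Since $K^{-s}\le\xi_N$, the theorem follows. ∎

*Proof of Theorem 3.2.* Let $p=\lceil\mathbf k\rceil+s$. Choose a real $\chi\in C_c^\infty(B_1)$, equal to one on $B_{1/2}$, with $|\partial^\beta\chi|\le(Cp)^{|\beta|}$ for $|\beta|\le4p$ [Hör, Theorem 1.4.2]. Put

$$
\phi=\chi e^{2ipx_1},\qquad a_l=\|(-\Delta)^{l/2}\phi\|.
$$

The sequence $a_l$ is logarithmically convex, $a_1\ge2pa_0$, and $a_{4p}\le(Cp)^{4p}a_0$. Consequently

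$$
a_{2p}\ge(2p)^{2p}a_0,\qquad\frac{a_{2p+s}}{a_{2p}}\le\Big(\frac{a_{4p}}{a_{2p}}\Big)^{s/(2p)}\le(Cp)^s.
$$

Thus $f_1=\Delta^p\phi/a_{2p}$ satisfies $\|f_1\|=1$ and $\|f_1\|_{H^s}\le C_s\mathbf k^s$.

By (4.4), the far field of $f_1$ equals $(-\kappa^2)^p/a_{2p}$ times that of $\phi$. In either model, the noise-free data of $f_1$ therefore have norm at most

$$
C\mathbf k^4\big(\mathbf k/(2p)\big)^{2p}\le C\mathbf k^44^{-\mathbf k}\le Ce^{-\mathbf k/2}\le CN^{-1/2}.
$$

Here we used $\|G_{\mathbf k}\|\le C\mathbf k^4$ for (3.1), and (4.3) for the full aperture model.

The sources $0$ and $C_s^{-1}\mathbf k^{-s}f_1$ lie in the unit ball of $H_0^s(B_1)$, and their distance is $C_s^{-1}\mathbf k^{-s}$. The Kullback–Leibler divergence between their laws is bounded independently of $\mathbf k$ and $N$. Hence every test between them has error probability bounded below by a positive constant [Tsy09, Theorem 2.2]. Applying this to the test that selects the source nearer to $\hat f$ proves the theorem. ∎

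## References

[Agm65] S. Agmon. *Lectures on elliptic boundary value problems.* Van Nostrand, 1965.

[AHLS20] A. Alzaalig, G. Hu, X. Liu, and J. Sun. Fast acoustic source imaging using multi-frequency sparse data. *Inverse Problems* 36, 025009, 2020.

[BLT10] G. Bao, J. Lin, and F. Triki. A multi-frequency inverse source problem. *J. Differential Equations* 249, 2010.

[Bar03] C. Bardos. A mathematical and deterministic analysis of the time-reversal mirror. In *Inside Out*, MSRI Publ. 47, 2003.

[BLR92] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.* 30, 1992.

[Bur02] N. Burq. Lower bounds for shape resonances widths of long range Schrödinger operators. *Amer. J. Math.* 124, 2002.

[CV02] F. Cardoso and G. Vodev. Uniform estimates of the resolvent of the Laplace–Beltrami operator on infinite volume Riemannian manifolds II. *Ann. Henri Poincaré* 3, 2002.

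[CZ02] C. Castro and E. Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. *Arch. Ration. Mech. Anal.* 164, 2002.

[CIL16] J. Cheng, V. Isakov, and S. Lu. Increasing stability in the inverse source problem with many frequencies. *J. Differential Equations* 260, 2016.

[CK19] D. Colton and R. Kress. *Inverse acoustic and electromagnetic scattering theory.* Fourth edition, Springer, 2019.

[CB09] B. T. Cox and P. C. Beard. Photoacoustic tomography with a single detector in a reverberant cavity. *J. Acoust. Soc. Am.* 125, 2009.

[Dat14] K. Datchev. Quantitative limiting absorption principle in the semiclassical limit. *Geom. Funct. Anal.* 24, 2014.

[DE21] A. Dietlein and A. Elgart. Level spacing and Poisson statistics for continuum random Schrödinger operators. *J. Eur. Math. Soc.* 23, 2021.

[DF97] C. Draeger and M. Fink. One-channel time reversal of elastic waves in a chaotic 2D-silicon cavity. *Phys. Rev. Lett.* 79, 1997.

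[GPS19] I. G. Graham, O. R. Pembery, and E. A. Spence. The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances. *J. Differential Equations* 266, 2019.

[GS17] R. Griesmaier and C. Schmiedecke. A factorization method for multifrequency inverse source problems with sparse far field measurements. *SIAM J. Imaging Sci.* 10, 2017.

[Hör] L. Hörmander. *The analysis of linear partial differential operators*, I and III. Springer, 1983 and 1985.

[KvdVvZ11] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2011.

[KRS21] H. Koch, A. Rüland, and M. Salo. On instability mechanisms for inverse problems. *Ars Inven. Anal.*, Paper No. 7, 2021.

[KSZ24] P.-Z. Kow, M. Salo, and S. Zou. Increasing resolution and instability for linear inverse scattering problems. arXiv:2404.18482.

[KW25] P.-Z. Kow and J.-N. Wang. Frequency dependent contraction rates for the Bayesian method to the inverse source problem. Preprint, April 2025.

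[K+17] P. Kruizinga et al. Compressive 3D ultrasound imaging using a single sensor. *Sci. Adv.* 3, e1701423, 2017.

[Lan67] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.

[MNP21] F. Monard, R. Nickl, and G. P. Paternain. Consistent inversion of noisy non-Abelian X-ray transforms. *Comm. Pure Appl. Math.* 74, 2021.

[OLBC10] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark. *NIST handbook of mathematical functions.* Cambridge University Press, 2010.

[OW13] B. Osting and M. I. Weinstein. Long-lived scattering resonances and Bragg structures. arXiv:1301.3600.

[QXZ26] D. Qiu, X. Xu, and Y. Zhao. Stochastic inverse source problem in inhomogeneous media: far-field statistics. arXiv:2611.18070.

[SK05] J. Sylvester and J. Kelly. A scattering support for broadband sparse far field measurements. *Inverse Problems* 21, 2005.

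[Tsy09] A. B. Tsybakov. *Introduction to nonparametric estimation.* Springer, 2009.

[Zwo12] M. Zworski. *Semiclassical analysis.* American Mathematical Society, 2012.
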